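# How much sparsity does noisy population recovery need? A threshold for the reverse Bonami–Beckner inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lovett and Zhang proved that bit-flip noise cannot shrink the $L_1$ norm of a $k$-sparse function by much. We determine how far sparsity can be relaxed. Fix the noise rate, and allow an arbitrary fraction $\tau\le 1/10$ of the $L_1$ mass to lie outside $k$ points. We construct such functions that noise shrinks by a factor $\exp(\Omega((\tau^2k)^{1/3}))$, and prove that none is shrunk by more than $k^{O(1)}\exp(O(k^\varepsilon(\tau^2k)^{1/3}))$, for any fixed $\varepsilon>0$. A polynomial inequality therefore holds for $\tau\le k^{-1/2-\varepsilon}$ and fails for $\tau\ge k^{-1/2+\varepsilon}$. Correspondingly, the best approximation ratio for agnostic population recovery from polynomially many samples is $k^{1/2\pm o(1)}$, when running time is unrestricted. The existence of a nonzero Fourier coefficient of degree $O(\log k)$ has a different threshold, $\tau=k^{-1\pm o(1)}$.

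## 1 Introduction

Suppose that a survey is published with every answer randomly perturbed. If the respondents fall into a few types, then the frequencies of the types can be reconstructed. A real population, however, also has some respondents who fit no common type. How many of them does it take to make reconstruction impossible?

Formally, let $\pi$ be a distribution on $\{0,1\}^n$ and let $0<\mu<1$. A noisy sample is a draw from $\pi$ whose bits are flipped independently with probability $(1-\mu)/2$. Its law is $T_\mu\pi$, where $T_\mu$ is the noise operator. For $\pi$ supported on $k$ strings, Wigderson and Yehudayoff [WY12] gave a recovery algorithm whose dependence on $k$ is $k^{O(\log k)}$. Lovett and Zhang [LZ14] improved this by showing that every real function $f$ supported on $k$ points satisfies
$$\|T_\mu f\|_1\ge k^{-O(\log\log k+\log 1/\mu)}\|f\|_1.$$
De, Saks and Tang [DST16] obtained the exponent $\tilde O(\mu^{-4})$, which is independent of $k$.

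Let $\mathrm{tail}_k(f)=\min_{|X|\le k}\sum_{x\notin X}|f(x)|$. Call $f$ *$(k,\tau)$-sparse* if $\mathrm{tail}_k(f)\le\tau\|f\|_1$, and define
$$\Delta(k,\tau,\mu)=\sup\frac{\|f\|_1}{\|T_\mu f\|_1},$$
where the supremum is over all $n$ and all nonzero $(k,\tau)$-sparse $f$. The triangle inequality extends the sparse results only to $\tau$ below about $1/\Delta(k,0,\mu)$. The parity function shows that this tolerance is at most $\mu^{\lfloor\log_2k\rfloor}$, so its exponent deteriorates as the noise grows. We show that the true threshold is $k^{-1/2}$ at every noise rate, and we find the rate of growth beyond it.

**Theorem 1.1.** *Fix $0<\mu<1$ and $\varepsilon>0$. There are $c=c(\mu)>0$ and $C=C(\mu,\varepsilon)$ such that for all $k\ge2$ and $0\le\tau\le1/10$,*
$$c\big(\ln k+(\tau^2k)^{1/3}\big)\ \le\ \ln\Delta(k,\tau,\mu)\ \le\ C\big(\ln k+k^\varepsilon(\tau^2k)^{1/3}\big).$$

The theorem has a statistical counterpart. Say that an estimator has *ratio $B$ and accuracy $\alpha$* if, for every distribution $\pi$ on $\{0,1\}^n$, it outputs with probability at least $2/3$ some $\tilde\pi$ with
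$$\|\tilde\pi-\pi\|_1\le B\cdot\mathrm{tail}_k(\pi)+\alpha.$$

**Theorem 1.2.** *Fix $0<\mu<1$ and $\varepsilon>0$. There are $c=c(\mu)>0$ and $C=C(\mu,\varepsilon)$ such that the following hold for $k\ge2$, $B\ge10$ and $0<\alpha\le1/10$.*

1. *If $n\ge k-1$, then ratio $B$ and accuracy $\alpha$ require at least $c\exp(c(k/B^2)^{1/3})$ noisy samples. This holds even if only $\pi(0)$ is to be estimated within the stated error.*
2. *For every $n$, they can be achieved with $n\alpha^{-2}k^C\exp(Ck^\varepsilon(k/B^2)^{1/3})$ noisy samples, with no bound claimed on running time.*

Lovett and Zhang suggested proving inequalities of this kind by finding a large Fourier coefficient of degree $O(\log k)$ [LZ14, Problems 4.2 and 4.4]. That approach breaks down earlier. Let $d(k,\tau)$ be the least $d$ such that every nonzero $(k,\tau)$-sparse function has a nonzero Fourier coefficient of degree at most $d$.

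**Theorem 1.3.** *For $k\ge2$ and $0\le\tau\le1/10$,*
$$\sqrt{\tau(k-1)/2}\ \le\ d(k,\tau)\ \le\ O\big(\sqrt{1+\tau k}\,\ln^{3/2}k\big).$$
*If moreover $\tau\le k^{-1-\varepsilon}$ for a fixed $\varepsilon>0$, then $d(k,\tau)=O_\varepsilon(\ln k)$.*

Thus for $k^{-1+\varepsilon}\le\tau\le k^{-1/2-\varepsilon}$ the polynomial reverse inequality holds, although all Fourier coefficients up to degree $k^{\Omega(\varepsilon)}$ may vanish.

**Related works.** De, O'Donnell and Servedio [DOS17] and Polyanskiy, Suresh and Wu [PSW17] studied recovery with no assumption on the support. They showed that estimating $\pi(0)$ to a small constant accuracy takes $\exp(\Theta(n^{1/3}))$ samples. This rules out the extension to arbitrary supports proposed in [LZ14, Problem 4.3]. Their theorems do not say how small a departure from sparsity already causes hardness. Theorems 1.1 and 1.2 connect their regime to the sparse one. Our example, like theirs, is symmetric and is analyzed with complex analysis. For constant $\tau\le1/10$, the bound $d(k,\tau)=O(\sqrt k)$ follows from quantum algorithms for oracle identification [Kot14]. The point of Theorem 1.3 is the dependence on $\tau$.

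**Proof overview.** The example starts from the origin minus the average of its neighbours. Up to scaling, this function is the derivative at $t=0$ of the product distribution with bias $t$. A numerical differentiation formula imitates the derivative by a signed mixture of product distributions of very small total mass. This mixture is the tail.

To show that no example is worse, we construct a statistic whose expectation takes prescribed values on $k$ given strings and is moderately bounded on *every* string. Following [LZ14], we build the expectation from interpolating polynomials multiplied by probabilities of events. The main new ingredient is an event that rejects every string at which the polynomial is much larger than $\sqrt k$, including strings outside the given set. Chebyshev polynomials then lower the bound below $\sqrt k$, at a price that matches the example.

The upper bound in Theorem 1.3 uses a separate argument, based on a trace norm inequality for commuting projections.

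**Paper organization.** Section 2 fixes notation. Section 3 gives the example and all the lower bounds. Section 4 completes Theorems 1.1 and 1.2, and Section 5 completes Theorem 1.3. Section 6 lists open problems.

## 2 Preliminaries

We identify a string with its set of ones and write $x^S=\prod_{i\in S}x_i$. Norms and inner products of functions use counting measure. We write $\chi_S(x)=(-1)^{|x\cap S|}$ and $\widehat f(S)=\langle f,\chi_S\rangle$. For $q=\sum_Sq_S\chi_S$ let $L(q)=\sum_S|q_S|$. This norm is submultiplicative, and $L(x_i)=L(1-x_i)=1$.

Put $\eta=(1-\mu)/2$. We write $\Pr_x$ and $\mathbb E_x$ for probability and expectation over a noisy copy $z$ of $x$, so that $(T_\mu g)(x)=\mathbb E_x\,g(z)$. The operator $T_\mu$ is self-adjoint and invertible. With $\mathrm{cost}(p)=\|T_\mu^{-1}p\|_\infty$ we therefore have
$$|\langle f,p\rangle|\le\mathrm{cost}(p)\,\|T_\mu f\|_1.\tag{1}$$

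Besides Hoeffding's inequality, we use three known facts.

**Fact 2.1** ([LZ14, Lemma 3.1], in dual form). *For every $S\subseteq[n]$ and $E\subseteq\{0,1\}^n$, the function $\chi_S(x)\Pr_x[E]$ has cost at most $\mu^{-|S|}$. Hence $q(x)\Pr_x[E]$ has cost at most $L(q)\mu^{-\deg q}$.*

**Fact 2.2** (Markov's inequality for polynomials). *A real polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le(2m^2/a)\max_{[0,a]}|P|$.*

**Fact 2.3** ([BLM13, Theorem 6.7], applied to $\pm\Phi$). *Let $z$ have independent bits, and let $z^i$ denote $z$ with bit $i$ flipped. Suppose that $\sum_i(\Phi(z)-\Phi(z^i))^2\le V$ everywhere. Then each of the events $\Phi-\mathbb E\Phi>t$ and $\Phi-\mathbb E\Phi<-t$ has probability at most $e^{-t^2/(2V)}$.*

## 3 Nearly sparse functions that noise erases

Let $n=k-1$, and let
$$s=1_{\{0\}}-\frac1n\sum_{i=1}^n1_{\{e_i\}},$$
where $e_1,\dots,e_n$ are the strings of weight one. The function $s$ has support size $k$ and norm $2$. If $\|h\|_1\le\tau\le1$, then $s+h$ is $(k,\tau)$-sparse.

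**Lemma 3.1.** *Let $0\le\tau\le1/10$. For each of the following properties there is a function $h$, with $\|h\|_1\le\tau$ and $\sum_xh(x)=0$, such that $f=s+h$ has that property.*

1. *$\|T_\mu f\|_1\le e^{-m}\|f\|_1$, where $m=\lfloor(\eta\tau^2n/441)^{1/3}\rfloor$.*
2. *$\widehat f(S)=0$ for all $|S|\le m$, where $m=\lfloor\sqrt{\tau n/2}\rfloor$.*

*Proof.* If $m=0$, take $h=0$. Otherwise let $\beta_t(x)=t^{|x|}(1-t)^{n-|x|}$. Its derivative in $t$ at $0$ is $\beta_0'=-ns$.

Let $0<a\le1$. By Fact 2.2 and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,a]$, of total variation at most $2m^2/a$, such that $\int P\,d\nu=P'(0)$ whenever $\deg P\le m$. Set $h=\frac1n\int\beta_t\,d\nu(t)$. Then $\sum_xh(x)=0$, and
$$\|h\|_1\le\frac{\|\nu\|}{n}\le\frac{2m^2}{an},\qquad f=\frac1n\Big(\int\beta_t\,d\nu(t)-\beta_0'\Big).\tag{2}$$

For part 2, take $a=1$. Then $\|h\|_1\le\tau$. Since $\widehat{\beta_t}(S)=(1-2t)^{|S|}$ has degree $|S|$ in $t$, (2) gives $\widehat f(S)=0$ for $|S|\le m$.

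For part 1, take $R=\sqrt{\eta m/(2n)}$ and $a=R/e^2$. The choice of $m$ gives $R\le\eta/2$ and
$$\frac{\|\nu\|}n\le\frac{21\,m^{3/2}}{\sqrt{\eta n}}\le\tau.$$
We have $T_\mu\beta_t=\beta_w$ with $w=\eta+\mu t$, also for complex $t$. If $|t|\le R$, then $w$ and $1-w$ have real part at least $\eta/2$ and imaginary part at most $R$ in absolute value. So $|w|+|1-w|\le1+2R^2/\eta$, and
$$\|T_\mu\beta_t\|_1=(|w|+|1-w|)^n\le e^{2nR^2/\eta}=e^m.$$
By Cauchy's formula, the coefficient of $t^j$ in $T_\mu\beta_t$ has $L_1$ norm at most $e^mR^{-j}$. For $t\in[0,a]$, the terms with $j>m$ therefore have total norm at most $e^m\sum_{j>m}e^{-2j}\le e^{-m}$. The terms with $j\le m$ cancel when $T_\mu$ is applied to (2). Hence $\|T_\mu f\|_1\le\tau e^{-m}\le e^{-m}\|f\|_1$. □

*Proof of the lower bounds in Theorems 1.1–1.3.* Part 2 of the lemma gives the lower bound in Theorem 1.3. Part 1 gives $\ln\Delta\ge\lfloor(\eta\tau^2(k-1)/441)^{1/3}\rfloor$. Parity on $\lfloor\log_2k\rfloor$ bits gives $\ln\Delta\ge\lfloor\log_2k\rfloor\ln(1/\mu)$. These two bounds imply the lower bound in Theorem 1.1.

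For Theorem 1.2, take $f$ from part 1 with $\tau=1/(10B)$. If $n>k-1$, pad all strings with zeros. Since $f$ sums to zero, $\pi_\pm=2\max(\pm f,0)/\|f\|_1$ are distributions. They satisfy
$$\mathrm{tail}_k(\pi_\pm)\le2\tau,\qquad\pi_+(0)\ge\frac{2(1-\tau)}{2+\tau}>0.8,\qquad\pi_-(0)=0.$$
The permitted error is at most $2B\tau+\alpha\le0.3$, so the estimator distinguishes $\pi_+$ from $\pi_-$ with probability $2/3$. Their noisy versions are at statistical distance at most $e^{-m}$. Thus at least $e^m/3$ samples are needed. □

## 4 Optimality of the example

Throughout this section, constants may depend on $\mu$ and $\varepsilon$. Both upper bounds follow from one extension result.

**Proposition 4.1.** *Let $k\ge2$ and $B\ge1$. Let $X\subseteq\{0,1\}^n$ with $|X|\le k$, and let $\phi:X\to[-1,1]$. There is $p:\{0,1\}^n\to\mathbb R$ with $|p-\phi|\le1/10$ on $X$, with $\|p\|_\infty\le2B$, and with*
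$$\ln\mathrm{cost}(p)\le O\big(\ln k+k^\varepsilon(k/B^2)^{1/3}\big).$$

*Proof of the upper bound in Theorem 1.1.* Let $X$ witness that $f$ is $(k,\tau)$-sparse. Apply the proposition with $\phi=\mathrm{sign}f$ and $B=1/(10\tau)$, or with $B$ sufficiently large if $\tau=0$. Then
$$\langle f,p\rangle\ge\big(0.9(1-\tau)-2B\tau\big)\|f\|_1\ge\|f\|_1/2,$$
and (1) finishes the proof. □

*Proof of the upper bound in Theorem 1.2.* We use a minimum distance estimator in the style of Yatracos [Yat85]. For each $X$ of size at most $2k$ and each $\phi:X\to\{\pm1\}$, take $p$ from the proposition with parameters $2k$ and $B/10$. There are $2^{O(kn)}$ such functions.

The number $\langle\pi,p\rangle$ is the mean of $T_\mu^{-1}p$ on a noisy sample. By Hoeffding's inequality and a union bound, the stated number of samples estimates all these means to within $\alpha/4$, with probability $2/3$. Among the distributions that agree with all the estimates to within $\alpha/4$, output one, $\tilde\pi$, that minimizes $\mathrm{tail}_k$.

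If the estimates are accurate, then $\pi$ is a candidate. So $f=\tilde\pi-\pi$ has mass $t\le2\,\mathrm{tail}_k(\pi)$ outside some set $X$ of size at most $2k$. The function $p$ for $X$ and the signs of $f$ gives
$$0.9(\|f\|_1-t)-Bt/5\le\langle f,p\rangle\le\alpha/2.$$
Since $B\ge10$, it follows that $\|f\|_1\le B\,\mathrm{tail}_k(\pi)+\alpha$. □

We turn to the proposition. We may assume that $\varepsilon\le1/4$, that $k$ is large, and that $B\le k$. We may also assume $n\le k$. Indeed, some set of at most $k$ coordinates distinguishes the points of $X$, and adding unused coordinates does not change the cost. Put
$$r=\lceil6\mu^{-2}\ln k\rceil.$$
The main step treats a single Hamming ball of radius $r$.

**Lemma 4.2.** *Let $Y$ be a nonempty set of at most $k$ strings of weight at most $r$, and let $\phi:Y\to[-1,1]$. There are a polynomial $q$ and an event $G$ such that:*

*(a) $|q(y)-\phi(y)|\le k^{-2}$ and $\Pr_y[G]\ge1-k^{-2}$ for all $y\in Y$;*

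*(b) $(|q(x)|-B)\Pr_x[G]\le k^{-2}$ for all $x\in\{0,1\}^n$;*

*(c) $\deg q$ and $\ln L(q)$ are at most $O(\ln k+k^\varepsilon(k/B^2)^{1/3})$.*

*Proof of Proposition 4.1 from Lemma 4.2.* Partition the cube into sets $E_u$, $u\in X$, by assigning each string to a nearest point of $X$. Let $x\in X$. A noisy copy of $x$ can lie in $E_u$ only if at least half of the coordinates where $x$ and $u$ differ are flipped. By Hoeffding's inequality, $\Pr_x[E_u]\le e^{-\mu^2\mathrm{dist}(x,u)/2}$. This is at most $k^{-3}$ if $\mathrm{dist}(x,u)>r$.

For each $u\in X$, translate $u$ to the origin and apply Lemma 4.2 to the points of $X$ within distance $r$ of $u$. Translating back gives $q_u$ and $G_u$. Define
$$p(x)=\sum_{u\in X}q_u(x)\Pr_x[E_u\cap G_u].$$
Fact 2.1 and (c) bound the cost. By (b), the term indexed by $u$ has absolute value at most $B\Pr_x[E_u]+k^{-2}$. Hence $\|p\|_\infty\le B+1/k$.

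Now let $x\in X$. The terms with $\mathrm{dist}(x,u)>r$ contribute at most $2/k$ in total. In the remaining terms, $q_u(x)$ is within $k^{-2}$ of $\phi(x)$, and the probabilities sum to between $1-k^{-2}-k^{-1}$ and $1$. So $|p(x)-\phi(x)|\le5/k\le1/10$. □

Lemma 4.2 rests on three further lemmas. For a small constant $\gamma>0$, set
$$D=\lfloor\gamma\ln k\rfloor,\qquad\delta=e^{-1/\gamma},\qquad\xi=k^{-6},\qquad\lambda=\ln(2/\xi),$$
$$b=\sum_{j\le D}\binom rj,\qquad\Lambda=b\,(2/\mu)^D\exp\big(6D+2\sqrt{8D\lambda}\big).$$
Since $b\le(er/D)^D$, we have $\ln(2^D\Lambda b)=O(\sqrt\gamma\ln k)$ for large $k$, with a constant independent of $\gamma$. Fix $\gamma$ so that, for large $k$,
$$2^D\Lambda b\le A:=k^{\varepsilon/2}.\tag{3}$$

The first lemma is a variant of the interpolation in [LZ14, Proposition 3.6] that also bounds the polynomial at every point. Let $\mathcal D(Y)$ be the family of sets $S$ that are contained in some member of $Y$ and satisfy $\delta^{|S|}|Y|\ge1$. When $|Y|\le k$, these sets have size at most $D$.

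**Lemma 4.3.** *Let $Y$ be a nonempty set of strings of weight at most $w$, and let $\phi:Y\to[-1,1]$. There is a polynomial $q$ that equals $\phi$ on $Y$ and satisfies*
$$\deg q\le w+\delta^{-1}\ln|Y|,\qquad L(q)\le\sum_{y\in Y}3^{|y|},\qquad|q(x)|\le\sum_{S\in\mathcal D(Y)}2^{|S|}x^S\ \text{ for all }x.$$

The second lemma is the source of the square root in the threshold.

**Lemma 4.4.** *Let $\mathcal D$ be a nonempty family of sets of size at most $D$ that is closed under taking subsets. Let $N(x)=\sum_{S\in\mathcal D}x^S$. There is an event $G$ such that $\Pr_x[G]\ge1-\xi$ whenever $|x|\le r$, and $\Pr_x[G]\le\xi$ whenever $N(x)>\Lambda\sqrt{|\mathcal D|}$.*

The third lemma cuts off a linear form at a level that may be far below its fluctuations under noise.

**Lemma 4.5.** *Let $\ell(x)=\sum_ia_i|x_i-\omega_i|$, where $\omega\in\{0,1\}^n$, $a_i\ge0$ and $\sum_ia_i^2\le1$. Let $0<\theta\le1$ and $m=\lceil(4\lambda^2/(\mu\theta))^{2/3}\rceil$. There are a polynomial $\psi$, with $\deg\psi\le m$ and $L(\psi)\le(9n)^m$, and an event $H$ such that:*

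*(i) $\psi(x)=1$ if $\ell(x)=0$, and $\psi(x)\ge1/2$ if $\ell(x)\le\theta/(8\lambda^2)$;*

*(ii) $\Pr_x[H]\ge1-\xi$ if $\ell(x)\le1$;*

*(iii) $|\psi(x)|\le1$ if $\ell(x)\le\theta$, and $|\psi(x)|\sqrt{\Pr_x[H]}\le\xi$ if $\ell(x)\ge\theta$.*

We deduce Lemma 4.2 in Section 4.1 and prove the three lemmas in Sections 4.2–4.4.

### 4.1 Proof of Lemma 4.2

**Case 1: $B\ge A\sqrt k$.** Take $q$ from Lemma 4.3. Take $N$ and $G$ from Lemma 4.4 for the family $\mathcal D(Y)$, which has at most $kb$ members. Then (a) and (c) hold.

For every $x$ we have $|q(x)|\le2^DN(x)\le2^Dkb\le k^2$. If $N(x)\le\Lambda\sqrt{kb}$, then $|q(x)|\le A\sqrt k\le B$ by (3). Otherwise $|q(x)|\Pr_x[G]\le k^2\xi$. This proves (b).

**Case 2: $B<A\sqrt k$.** Put $K=B^2/A^4$, so that $K<k^{1-\varepsilon}$, and put $M=kr/K$. Let $k_i$ be the number of $y\in Y$ with $y_i=1$. Define the frequent and the rare coordinates by
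$$J=\{i:k_i>K\},\qquad I=\{i:1\le k_i\le K\}.$$
Since $\sum_ik_i\le kr$, we have $|J|\le M$. Let $\Omega=\{y_J:y\in Y\}$. Apply Lemma 4.5 to the following forms and levels:
$$\ell_\omega(x)=\frac{\mathrm{dist}(x_J,\omega)}{\sqrt M},\qquad\theta=\frac1{\sqrt M}\qquad(\omega\in\Omega),$$
$$\ell_*(x)=\sum_{i\in I}\sqrt{\frac{k_i}{kr}}\,x_i,\qquad\theta_*=8\lambda^2\sqrt{\frac{rK}k}.$$
For large $k$ we have $\theta\le\theta_*\le1$. We obtain pairs $(\psi_\omega,H_\omega)$ and $(\psi_*,H_*)$, with all degrees $O((k/K)^{1/3}\ln^2k)$. Every $y\in Y$ satisfies
$$\ell_\omega(y)\le2r/\sqrt M\le1,\qquad\ell_*(y)\le\sqrt{rK/k}=\theta_*/(8\lambda^2).\tag{4}$$
In particular, $1/2\le\psi_*(y)\le1$.

A member of $Y$ is determined by $y_J$ and $y_I$. For each $\omega\in\Omega$, Lemma 4.3, scaled by $2$, therefore gives a polynomial $q_\omega$ in the variables $x_I$ such that
$$q_\omega(y)=\phi(y)/\psi_*(y)\qquad\text{for all }y\in Y\text{ with }y_J=\omega.$$
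It satisfies $\|q_\omega\|_\infty\le2^{D+1}kb\le k^2$.

For $i\in I$, let $\mathcal D_i$ consist of the sets of size at most $D$ that are contained in some $y\in Y$ with $y_i=1$. Then $|\mathcal D_i|\le k_ib$. Let $N_i$ and $G_i$ be given by Lemma 4.4 for $\mathcal D_i$. Each nonempty set $S$ in the pointwise bound for $q_\omega$ belongs to $\mathcal D_i$ for every $i\in S$. Hence
$$|q_\omega(x)|\le2+2^{D+1}\sum_{i\in I}x_iN_i(x).\tag{5}$$
Define
$$q=\sum_{\omega\in\Omega}\psi_*\psi_\omega q_\omega,\qquad G=H_*\cap\bigcap_{\omega\in\Omega}H_\omega\cap\bigcap_{i\in I}G_i.$$

*Proof of (a).* Let $y\in Y$. By (4), each of the at most $2k+1$ events defining $G$ fails with probability at most $\xi$. The term $\omega=y_J$ of $q(y)$ equals $\phi(y)$. In every other term, $|\psi_\omega(y)|\le2\xi$ by (ii) and (iii). These terms total at most $2k^3\xi\le k^{-2}$.

*Proof of (b).* Fix $x$. Call a term of $q(x)$ *negligible* if its absolute value times $\Pr_x[G]$ is at most $k^2\xi$. We have $\Pr_x[G]\le\sqrt{\Pr_x[H_*]\Pr_x[H_\omega]}$. So by (iii), a term is negligible unless $\omega=x_J$ and $\ell_*(x)\le\theta_*$. Thus at most one term is not negligible, and its absolute value is at most $|q_\omega(x)|$.

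Suppose there is such a term. Then $\Pr_x[G]>\xi$, so $N_i(x)\le\Lambda\sqrt{k_ib}$ for all $i\in I$. If $I\ne\emptyset$, then $K\ge1$, and (3) and (5) give, for large $k$,
$$|q_\omega(x)|\le2+2A\sqrt{kr}\,\ell_*(x)\le2+16A\lambda^2r\sqrt K\le A^2\sqrt K=B.$$
If $I=\emptyset$, then $\psi_*\equiv1$ and $q_\omega$ is a constant of absolute value at most $1\le B$. In all cases, $(|q(x)|-B)\Pr_x[G]\le k^3\xi\le k^{-2}$.

*Proof of (c).* By Lemmas 4.3 and 4.5 and $n\le k$, both $\deg q$ and $\ln L(q)$ are at most $O((k/K)^{1/3}\ln^3k)$. It remains to note that $(k/K)^{1/3}=k^{2\varepsilon/3}(k/B^2)^{1/3}$. □

### 4.2 Proof of Lemma 4.3

We use induction on $n$. For $n=0$, take a constant. For $n\ge1$ and $j\in\{0,1\}$, let $Y_j=\{y\in\{0,1\}^{n-1}:yj\in Y\}$. The strings in $Y_1$ have weight at most $w-1$. To an empty set we assign the zero polynomial.

Suppose first that $|Y_1|\ge\delta|Y|$. By induction, let $q_j$ interpolate $y\mapsto\phi(yj)$ on $Y_j$, and put
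$$q=(1-x_n)q_0+x_nq_1.$$
The extra degree is paid for by $|Y_0|\le e^{-\delta}|Y|$ in the first term, and by the smaller weight in the second. The bound on $L(q)$ follows by addition. The pointwise bound holds because only one term is nonzero at any $x$, and $\mathcal D(Y_j)\subseteq\mathcal D(Y)$.

Now suppose that $|Y_1|<\delta|Y|$. Let $q'$ interpolate on $Y_0\cup Y_1$ the function that equals $\phi(y0)$ on $Y_0$ and zero elsewhere. Let $q_1$ interpolate $(\phi(y1)-q'(y))/2\in[-1,1]$ on $Y_1$. Put
$$q=q'+2x_nq_1.$$
Then $q=\phi$ on $Y$, the degree bound holds, and
$$L(q)\le\sum_{y\in Y_0}3^{|y|}+3\sum_{y\in Y_1}3^{|y|}=\sum_{y\in Y}3^{|y|}.$$
Finally, $\mathcal D(Y_0\cup Y_1)\subseteq\mathcal D(Y)$. Also, $S\in\mathcal D(Y_1)$ implies $S\cup\{n\}\in\mathcal D(Y)$, because $\delta^{|S|+1}|Y|\ge\delta^{|S|}|Y_1|\ge1$. This gives the pointwise bound. □

### 4.3 Proof of Lemma 4.4

The natural unbiased estimate of $N(x)$ need not be concentrated. We instead estimate all derivatives of $N$ together, and show that the logarithm of their joint norm is concentrated.

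Put $\tilde z_i=(z_i-\eta)/\mu$. Under $\Pr_x$ these variables are independent, with means $x_i$ and common variance $\sigma^2=\eta(1-\eta)/\mu^2$. View $N$ as a multilinear polynomial on $\mathbb R^n$, and define
$$v_S(z)=\mu^{-|S|}(\partial_SN)(\tilde z),\qquad v=(v_S)_{S\subseteq[n]},\qquad\Phi(z)=\ln\|v(z)\|_2.$$
The vector $v(z)$ is never zero, since $\partial_SN=1$ for a maximal $S\in\mathcal D$.

Flipping $z_i$ leaves $v_S$ unchanged if $i\in S$, and changes it by $\pm v_{S\cup\{i\}}$ otherwise. Therefore
$$\|v(z)-v(z^i)\|_2=w_i:=\Big(\sum_{S\ni i}v_S(z)^2\Big)^{1/2}\le\|v(z^i)\|_2.$$
It follows that $\|v(z^i)\|_2\ge\|v(z)\|_2/2$, and so $|\Phi(z)-\Phi(z^i)|\le2w_i/\|v(z)\|_2$. Since $\deg N\le D$, we have $\sum_iw_i^2\le D\|v(z)\|_2^2$. Thus Fact 2.3 applies with $V=4D$.

Integrating its tail bound gives
$$1\le\mathbb E_x\,e^{2(\Phi-\mathbb E_x\Phi)}\le1+\int_0^\infty2e^{2t-t^2/(8D)}dt\le1+2\sqrt{8\pi D}\,e^{8D}\le e^{12D}.$$
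Writing $W(x)^2=\mathbb E_x\|v\|_2^2$, we conclude that
$$\ln W(x)-6D\le\mathbb E_x\Phi\le\ln W(x).\tag{6}$$

Next expand each $\partial_SN$ around $x$. Distinct multilinear monomials in the variables $\tilde z_i-x_i$ are orthogonal, so
$$W(x)^2=\sum_S(\mu^{-2}+\sigma^2)^{|S|}\,(\partial_SN(x))^2.$$
The term $S=\emptyset$ shows that $W(x)\ge N(x)$ for all $x$. Only sets $S\in\mathcal D$ contribute to the sum. If $|x|\le r$, then $0\le\partial_SN(x)\le b$, because this derivative counts certain subsets of $x$ of size at most $D$. Hence, for $|x|\le r$,
$$W(x)\le W_0:=b\,(2/\mu)^D\sqrt{|\mathcal D|}.$$

Let $t=\sqrt{8D\lambda}$ and $G=\{z:\Phi(z)\le\ln W_0+t\}$. If $|x|\le r$, then (6) gives $\mathbb E_x\Phi\le\ln W_0$. If $N(x)>\Lambda\sqrt{|\mathcal D|}=W_0e^{6D+2t}$, then (6) gives $\mathbb E_x\Phi>\ln W_0+2t$. Both claims now follow from Fact 2.3, since $e^{-t^2/(8D)}\le\xi$. □

### 4.4 Proof of Lemma 4.5

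Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$, and let $R=4\sqrt m/\mu$. Define
$$\psi(x)=\frac{\mathrm{Ch}_m\big(1+2(\theta-\ell(x))/R\big)}{\mathrm{Ch}_m(1+2\theta/R)},\qquad H=\Big\{z:\sum_ia_i\frac{|z_i-\omega_i|-\eta}{\mu}\le\frac R2\Big\}.$$
The choice of $m$ gives $m\ge\lambda$ and $4\lambda^2\le\mu\theta m^{3/2}\le8\lambda^2$. So the denominator of $\psi$ is at least
$$\tfrac12\big(1+2\sqrt{\theta/R}\big)^m\ge\tfrac12e^{m\sqrt{\theta/R}}\ge\tfrac12e^\lambda=1/\xi.$$
The absolute values of the coefficients of $\mathrm{Ch}_m$ sum to at most $3^m$. Its argument in the numerator has $L$-norm at most $3n$. Hence $L(\psi)\le(9n)^m$.

On $[1,\infty)$ we have $0\le\mathrm{Ch}_m'/\mathrm{Ch}_m\le m^2$. Therefore $e^{-2m^2\ell(x)/R}\le\psi(x)\le1$ whenever $\ell(x)\le\theta$. Since $\theta/(8\lambda^2)\le R/(4m^2)$, this proves (i) and the first half of (iii).

The sum defining $H$ has mean $\ell(x)$. By Hoeffding's inequality, it deviates by $t$ in a given direction with probability at most $e^{-2\mu^2t^2}$. If $\ell(x)\le1\le R/4$, then $H$ fails with probability at most $e^{-2m}\le\xi$. This proves (ii).

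If $\theta\le\ell(x)\le R$, then the argument in the numerator lies in $[-1,1]$, so $|\psi(x)|\le\xi$. If $\ell(x)=uR$ with $u\ge1$, then the argument has absolute value at most $2u$, so $|\psi(x)|\le\xi(4u)^m$. In this case $\Pr_x[H]\le e^{-8mu^2}$. Since $4ue^{-4u^2}\le1$, the second half of (iii) follows. □

## 5 Low-degree Fourier coefficients

For Theorem 1.3 we need an extension of low degree rather than low cost. For $0<\kappa\le1/2$, put
$$B_\kappa=2+2k\big((1-2\kappa^2)^{-\log_2k}-1\big).$$

**Proposition 5.1.** *Let $X\subseteq\{0,1\}^n$ with $|X|\le k$, and let $\phi:X\to\{\pm1\}$. There is a polynomial $p$ of degree $O(\kappa^{-1}\ln(B_\kappa/\kappa))$ with $|p-\phi|\le1/10$ on $X$ and $\|p\|_\infty\le2B_\kappa$.*

*Proof of the upper bounds in Theorem 1.3.* Let $X$ witness that $f\neq0$ is $(k,\tau)$-sparse, and let $\phi$ give the signs of $f$ on $X$. Then $\langle f,p\rangle\ge(0.81-2B_\kappa\tau)\|f\|_1$. If $B_\kappa\tau\le0.3$, this is positive, so $f$ has a nonzero coefficient of degree at most $\deg p$.

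For the general bound, take $\kappa^{-2}=80(1+\tau k)\log_2k$. Bernoulli's inequality gives $B_\kappa\le2+8\kappa^2k\log_2k$, and hence $B_\kappa\tau\le0.3$.

If $\tau\le k^{-1-\varepsilon}$, take $\kappa$ to be a constant with $(1-2\kappa^2)^{-1}\le2^{\varepsilon/2}$. Then $B_\kappa\tau\le2k^{-\varepsilon/2}\le0.3$ for large $k$. The general bound covers the remaining values of $k$. □

The proposition follows by duality from the next lemma. Let $U_i$ and $U_\phi$ be the operators on $\mathbb R^X$ that multiply by $(-1)^{x_i}$ and by $\phi(x)$, respectively.

**Lemma 5.2.** *Give $\mathbb R^X$ any inner product in which $\|U_i\|\le1+\kappa$ for all $i$. Then $\|U_\phi\|\le B_\kappa$.*

### 5.1 Proof of Lemma 5.2

Adjoints, singular values and the trace norm $\|\cdot\|_{\rm tr}$ refer to the given inner product. Let $u,v$ be unit vectors in opposite eigenspaces of $U_i$. Then $\|u\mp v\|\le(1+\kappa)\|u\pm v\|$, which gives
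$$|\langle u,v\rangle|\le\frac{(1+\kappa)^2-1}{(1+\kappa)^2+1}\le\kappa.$$
The same holds for the eigenspaces of $U_i^*$.

For $Q\subseteq X$, let $P_Q$ be multiplication by $1_Q$. If $|Q|\ge2$, split $Q$ by some coordinate $i$ into nonempty parts $Q_0,Q_1$, labelled so that $|Q_1|\le|Q|/2$. We claim that
$$\|P_Q\|_{\rm tr}\ge\|P_{Q_0}\|_{\rm tr}+(1-2\kappa^2)\|P_{Q_1}\|_{\rm tr}.\tag{7}$$
The important feature is that nothing is lost on the larger part.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the ranges of $P_{Q_0}$ and $P_{Q_0}^*$. Deleting off-diagonal blocks cannot increase the trace norm, so
$$\|P_Q\|_{\rm tr}\ge\|P_{Q_0}+\Pi P_{Q_1}\Pi'\|_{\rm tr}+\|(1-\Pi)P_{Q_1}(1-\Pi')\|_{\rm tr}.$$
On the range of $P_{Q_1}$, the projection $\Pi$ multiplies lengths by at most $\kappa$, and $1-\Pi$ multiplies them by at least $\sqrt{1-\kappa^2}$. The same is true of $\Pi'$ on the range of $P_{Q_1}^*$. So the first term is at least $\|P_{Q_0}\|_{\rm tr}-\kappa^2\|P_{Q_1}\|_{\rm tr}$, and the second is at least $(1-\kappa^2)\|P_{Q_1}\|_{\rm tr}$. This proves (7).

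Induction on $|Q|$ now gives
$$\|P_Q\|_{\rm tr}\ge(1-2\kappa^2)^{\log_2|Q|}\sum_{x\in Q}\|P_{\{x\}}\|_{\rm tr}.$$
Since $P_X$ is the identity and $U_\phi=\sum_x\phi(x)P_{\{x\}}$, we obtain
$$\|U_\phi\|_{\rm tr}\le|X|(1-2\kappa^2)^{-\log_2k}.$$
Finally, $U_\phi$ is its own inverse, so its singular values $s_j$ satisfy
$$2\|U_\phi\|_{\rm tr}=\sum_j(s_j+1/s_j)\ge\|U_\phi\|+2(|X|-1).$$
The last two displays prove the lemma. □

### 5.2 Proof of Proposition 5.1

We use Agler's separation and realization argument for interpolation on the polydisc (see [AM02]), and include the details for the real case. Let $\rho=1/(1+\kappa)$ and $B=B_\kappa$. Consider the cone of symmetric matrices
$$\mathcal C=\Big\{\sum_i(\Gamma_i-\rho^2U_i\Gamma_iU_i):\ \Gamma_i\succeq0\Big\}.$$
It is closed, because the trace of such a sum is $(1-\rho^2)\sum_i\mathrm{tr}\,\Gamma_i$.

We claim that $B^2\mathbf 1\mathbf 1^T-\phi\phi^T\in\mathcal C$. If not, separation gives a symmetric matrix $\Gamma$ with $\Gamma\succeq\rho^2U_i\Gamma U_i$ for all $i$ and $\phi^T\Gamma\phi>B^2\mathbf 1^T\Gamma\mathbf 1$. Applying the first inequality twice gives $\Gamma\succeq\rho^4\Gamma$, so $\Gamma\succeq0$. Adding a small multiple of the identity preserves both inequalities and makes $\Gamma$ an inner product. In this inner product $\|U_i\|\le1+\kappa$ and $\|U_\phi\mathbf 1\|>B\|\mathbf 1\|$, contrary to Lemma 5.2.

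Write the resulting matrices as $\Gamma_i(x,y)=\langle v_i(x),v_i(y)\rangle$, and put $v(x)=\bigoplus_iv_i(x)$. For any $x\in\{0,1\}^n$, let $Z(x)$ multiply the $i$-th summand by $(-1)^{x_i}$. The claim says that the families $(B,\rho Z(x)v(x))_{x\in X}$ and $(\phi(x),v(x))_{x\in X}$ have the same Gram matrix. So some orthogonal matrix $O$, with blocks $O_{11},O_{12},O_{21},O_{22}$, maps the first family to the second.

For every $x\in\{0,1\}^n$, the system $O(B,\rho Z(x)w)=(F,w)$ has a unique solution $(F(x),w(x))$, and
$$F(x)=B\,O_{11}+B\sum_{j\ge1}\rho^j\,O_{12}Z(x)\big(O_{22}Z(x)\big)^{j-1}O_{21}.$$
By uniqueness, $F=\phi$ on $X$. Orthogonality gives $F^2+\|w\|^2=B^2+\rho^2\|w\|^2$, so $|F|\le B$ on the whole cube.

The $j$-th term of the series has degree at most $j$ and absolute value at most $B\rho^j$. Truncating at degree $d$ therefore changes $F$ by at most $B\rho^d/\kappa$. This is at most $1/10$ for some $d=O(\kappa^{-1}\ln(B/\kappa))$. The truncation is the required polynomial. □

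## 6 Open problems

Theorem 1.1 locates the threshold up to a factor $k^{o(1)}$. We have not optimized the dependence of the constants on $\mu$.

**Problem 6.1.** *For fixed $\mu$ and $\tau\le1/10$, is $\ln\Delta(k,\tau,\mu)=\Theta(\ln k+(\tau^2k)^{1/3})$?*

The estimator in Theorem 1.2 considers all possible sets of heavy strings.

**Problem 6.2.** *For fixed $\mu$ and $\varepsilon$, can ratio $k^{1/2+\varepsilon}$ be achieved in time $\mathrm{poly}(k,n,1/\alpha)$?*

Proposition 5.1 controls $\|p\|_\infty$ rather than $L(p)$. It therefore does not answer [LZ14, Problem 4.2], which asks for a low-degree coefficient of inverse polynomial size. Theorem 1.3 suggests the following robust form of that question, and shows that its tail exponent could not be improved.

**Problem 6.3.** *For fixed $\varepsilon>0$ and large $k$, does every $(k,k^{-1-\varepsilon})$-sparse function $f$ have a set $S$ with $|S|=O(\log k)$ and $|\widehat f(S)|\ge k^{-O(1)}\|f\|_1$?*
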